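# A Short Proof of the Equal Strength of Flow, Cut and Steiner Formulations for Minimum-Energy Multicasting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauer, Haugland and Yuan showed that six integer programming models of minimum-energy multicasting have the same linear programming bound. Two of the models use flows, two use cuts, and two are Steiner arborescence problems in extended networks. We give a short proof of this theorem for arbitrary non-negative power requirements. For each destination, a fractional solution of the cut model dominates an average of single routes, and a single route is evidently feasible for that destination in every flow and Steiner model. One averaging argument thus replaces the conversions of fractional flows between networks. The only result quoted is the separating hyperplane theorem. The same argument shows that the four weak models of these authors are equally strong.

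**Keywords:** wireless networks; multicasting; linear relaxations; blocking polyhedra

## 1 Introduction

A wireless transmission is heard by every node within its range, so the sender pays only for its most distant receiver. The minimum-energy multicast problem, studied by Wieselthier et al. [10], asks for transmission powers of least total that let a source reach given destinations, possibly through relays. Integer programming models of the problem are compared by the lower bounds that their continuous relaxations provide.

Das et al. [4] proposed a single-commodity flow model, **F0**. Bauer, Haugland and Yuan [1] analyzed ten further models. Their main theorem is that the six *strong* models **F2**, **C2**, **S**, **ΔF2**, **ΔC2** and **ΔS** give the same bound. They also showed that the four *weak* models **F1**, **C1**, **ΔF1** and **ΔC1** share a bound, which lies between that of **F0** and the strong one. A journal version appeared as [2]; our references and comparisons are to the report [1].

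The proof in [1] compares the strong models in pairs. Fractional flows are lifted to the network of **S** by a greedy recursion (Lemma 1 and Proposition 8 there), and are converted in both directions between the two Steiner networks (Proposition 10). Max-flow min-cut is applied in the network of **ΔS** (Proposition 9). The remaining links are changes of variables (Propositions 6 and 7), and the chain relies on three normalizations of optimal solutions (Propositions 1, 3 and 5).

Individual links are also known from other work. Lun et al. [8, Proposition 2] show, for strictly increasing costs, that a hypergraph flow model is equivalent to one with the capacity constraints of **F2**. The equivalence of **F2** and **C2** can be deduced from the polymatroidal max-flow min-cut theorem of Lawler and Martel [7] and Hassin [6], of which Chekuri et al. [3] give proofs by duality.

In this paper we construct the flows of all the models at once, by averaging paths. No fractional flow is lifted or cleared of cycles, and no max-flow min-cut theorem is quoted. Our one lemma is the version for broadcast links of the blocking relation between paths and cuts (Fulkerson [5]). We prove it by the classical distance argument that goes back to Robacker [9], and claim no novelty for the lemma itself. The contribution is to use it to reduce the comparison of the models to a check on a single route. From [1] we borrow the change of variables, truncation at one, and a flow conservation inequality, all of which are derived below.

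Section 2 fixes the notation, and Section 3 states the models. Section 4 contains the lemma. The main theorem is proved in Section 5, and the weak models and **F0** are treated in Section 6.

## 2 Preliminaries

Let $G$ be the complete loopless digraph on a set $V$ of $n+1$ nodes, with a source $s$ and a nonempty set of destinations $D\subseteq V\setminus\{s\}$. Each arc has a non-negative power requirement. Put $N=\{1,\dots,n\}$.

For $i\in V$, list the other nodes as $\pi_i(1),\dots,\pi_i(n)$ by non-decreasing requirement from $i$, breaking ties arbitrarily. The arc $(i,\pi_i(k))$ is indexed by the pair $ik\in V\times N$, and its requirement is $c_{ik}$. Let $c_{i0}=0$ and $\Delta c_{ik}=c_{ik}-c_{i,k-1}\ge 0$.

PROBLEM 1. *Minimize $\sum_{i}p_i$ over $p\in\mathbb R_+^V$ such that every destination can be reached from $s$ along arcs $ik$ with $c_{ik}\le p_i$.*

Inequalities and minima of vectors are taken componentwise. A vector $x\in\mathbb R^{V\times N}$ is *monotone* if $x_{i1}\ge\dots\ge x_{in}$ for all $i$. For $y\in\mathbb R^{V\times N}$, a hat denotes tail sums, $\hat y_{ik}=\sum_{\ell\ge k}y_{i\ell}$. If $y\ge0$, then $\hat y$ is monotone. Changing the order of summation gives

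$$c\cdot y=\Delta c\cdot\hat y. \tag{1}$$

A *cut* is a set $U\subset V$ that contains $s$ and misses some destination. For $i\in U$, let $k_i(U)$ be the least $k$ with $\pi_i(k)\notin U$.

A *$d$-flow* in a digraph is a non-negative arc vector with net outflow $1$ at $s$, $-1$ at $d$, and $0$ elsewhere. Summing these equations shows that it carries at least one unit on the arcs leaving any node set that contains $s$ but not $d$.

## 3 The Formulations

The ten models of [1] are of two kinds. Those without Δ minimize $c\cdot y$ over *designs* $y\in\{0,1\}^{V\times N}$, where $y_{ik}=1$ means that $i$ transmits with power $c_{ik}$. Those with Δ minimize $\Delta c\cdot x$ over designs $x\in\{0,1\}^{V\times N}$, where $x_{ik}=1$ means that the power of $i$ is at least $c_{ik}$.

In the continuous relaxation of a model $\mathcal I$, the design ranges over $[0,1]^{V\times N}$. Its optimal value is denoted $\zeta(\mathcal I)$. Unless otherwise stated, "feasible" refers to the relaxation.

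**Flow and cut formulations.** Consider four conditions on a vector $x$:

$$\text{for each } d\in D \text{ there is a } d\text{-flow } f^d \text{ in } G \text{ with } f^d\le x, \tag{2}$$

$$\text{for each } d\in D \text{ there is a } d\text{-flow } f^d \text{ in } G \text{ with } \hat f^d\le x, \tag{3}$$

$$\sum_{i\in U}\ \sum_{k:\,\pi_i(k)\notin U}x_{ik}\ge1\quad\text{for each cut } U, \tag{4}$$

$$\sum_{i\in U}x_{i,k_i(U)}\ge1\quad\text{for each cut } U. \tag{5}$$

Models **F1**, **F2**, **C1** and **C2** impose (2), (3), (4) and (5), respectively, on $x=\hat y$. Models **ΔF1**, **ΔF2**, **ΔC1** and **ΔC2** impose them on the design $x$. In **ΔF1**, **ΔC1** and **ΔC2**, the design must also be monotone.

**Steiner arborescence models.** The digraphs $H$ and $\Delta H$ have the nodes of $V$ and a new node $v_{ik}$ for each pair $ik$. Both contain the *vertical* arcs $(v_{ik},\pi_i(k))$, of capacity $1$. Their other arcs are as follows.

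- $H$ has the arcs $(i,v_{ik})$ of capacity $y_{ik}$, and the arcs $(v_{ik},v_{i,k-1})$, $k\ge2$, of capacity $1$.
- $\Delta H$ has the arcs $(v_{i,k-1},v_{ik})$ of capacity $x_{ik}$, where $v_{i0}=i$.

Models **S** and **ΔS** require, for each $d\in D$, a $d$-flow within these capacities in $H$ and $\Delta H$, respectively. In [1] the unit capacities are also design variables. They have zero cost, so fixing them at $1$ changes no optimal value.

## 4 Cuts and Routes

Give each pair $ik$ a *range* $R_{ik}\subseteq V\setminus\{i\}$ containing $\pi_i(k)$. The pair *leaves* a set $U$ if $i\in U$ and $R_{ik}\not\subseteq U$.

A *route* to $j$ is a simple path in $G$ from $s$ to $j$ together with, for each of its arcs $(i,i')$, one pair $ik$ such that $i'\in R_{ik}$. The *vector* $r\in\{0,1\}^{V\times N}$ of the route marks the chosen pairs. Every node has a route, since $G$ is complete.

LEMMA 1. *Let $u\in\mathbb R_+^{V\times N}$ satisfy $\sum_{ik\text{ leaves }U}u_{ik}\ge1$ for every cut $U$. Then for each $d\in D$, some convex combination $\bar r$ of vectors of routes to $d$ satisfies $\bar r\le u$.*

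*Proof.* The vectors that dominate such a combination form a nonempty closed convex set $Q$. Suppose $u\notin Q$. By separation, there is a vector $w$ with $w\cdot u<\inf_{q\in Q}w\cdot q$. Since $Q$ is closed under increasing coordinates, $w\ge0$.

Let $\delta(j)$ be the least weight $w\cdot r$ of a route to $j$. Then $\delta(s)=0$ and $w\cdot u<\delta(d)$. Moreover, $\delta(j)\le\delta(i)+w_{ik}$ for $j\in R_{ik}$, because a route to $i$ either passes through $j$ or can be extended to $j$ by $ik$.

For $0\le t<\delta(d)$, the set $U_t=\{j:\delta(j)\le t\}$ is a cut, and $ik$ leaves it only if $\delta(i)\le t<\delta(i)+w_{ik}$. Hence

$$\delta(d)\le\int_0^{\delta(d)}\sum_{ik\text{ leaves }U_t}u_{ik}\,\mathrm dt\le w\cdot u,$$

a contradiction. □

## 5 The Strong Formulations

In this section, $\mathcal I$ is any one of **F2**, **ΔF2**, **S** and **ΔS**. We show that

$$\zeta(\mathcal I)\le\zeta(\mathbf{C2})\le\zeta(\mathbf{\Delta C2})\le\zeta(\mathcal I).$$

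PROPOSITION 1. $\zeta(\mathcal I)\le\zeta(\mathbf{C2})$.

*Proof.* Let $y$ be feasible in **C2**. We show that $y$ is feasible in **F2** and **S**, and that $x=\min\{1,\hat y\}$ is feasible in **ΔF2** and **ΔS**. This suffices, since $\Delta c\cdot x\le c\cdot y$ by (1).

Take the ranges $R_{ik}=\{\pi_i(1),\dots,\pi_i(k)\}$ and fix $d\in D$. Consider first a single route to $d$, with vector $r$. It gives a path from $s$ to $d$ in each network: a step from $i$ to $\pi_i(\ell)$ by the pair $ik$, where $\ell\le k$, becomes

$$\begin{array}{ll}
i\to\pi_i(\ell)&\text{in }G,\\
i\to v_{ik}\to\dots\to v_{i\ell}\to\pi_i(\ell)&\text{in }H,\\
i\to v_{i1}\to\dots\to v_{i\ell}\to\pi_i(\ell)&\text{in }\Delta H.
\end{array}$$

Each node $i$ starts at most one step, so $\hat r\le1$. For the step displayed, $r_{ik}=1$ and $\hat r_{i1}=\dots=\hat r_{i\ell}=1$. The unit flow along the path therefore meets the capacity constraints of **F2** and **S** with design $r$, and those of **ΔF2** and **ΔS** with design $\hat r$.

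A pair $ik$ leaves a cut $U$ exactly when $i\in U$ and $k\ge k_i(U)$. Thus the constraints of **C2** are the hypothesis of Lemma 1 for $u=y$, and we obtain a convex combination $\bar r\le y$. Average the path flows with the same coefficients. The result is a $d$-flow, and by linearity it meets the capacity constraints with the averaged design. The average of the vectors $r$ is at most $y$, and the average of the vectors $\hat r$ is at most $\min\{1,\hat y\}=x$. Raising the design to $y$ or $x$, neither of which depends on $d$, only increases the capacities. □

PROPOSITION 2. $\zeta(\mathbf{C2})\le\zeta(\mathbf{\Delta C2})\le\zeta(\mathcal I)$.

*Proof.* A monotone design $x$ equals $\hat y$ for the design $y_{ik}=x_{ik}-x_{i,k+1}$, where $x_{i,n+1}=0$. With (1), this gives the first inequality.

For the second, take a feasible solution of $\mathcal I$, and put $x=\hat y$ if $\mathcal I$ is **F2** or **S**. Its cost is $\Delta c\cdot x$. In the Steiner models, let $f^d_{ik}$ be the value of the $d$-flow on the vertical arc out of $v_{ik}$. Then $\hat f^d\le x$ in all four models. In the flow models this is (3). In the Steiner models it follows from conservation on $\{v_{ik},\dots,v_{in}\}$, since the arcs entering this set have total capacity $x_{ik}$.

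Define
$$x^*_{ik}=\min\{1,x_{i1},\dots,x_{ik}\}.$$
This is a monotone design, and it costs no more than $x$. Since $\hat f^d$ is monotone and at most $x$, we have $x^*\ge\min\{1,\hat f^d\}$ for every $d\in D$.

Let $U$ be a cut and $d\in D\setminus U$. At least one unit of the $d$-flow leaves $U$, where in the Steiner models we count the nodes $v_{ik}$, $i\in U$, on the side of $U$. The leaving arcs carry the values $f^d_{i\ell}$ with $i\in U$ and $\pi_i(\ell)\notin U$, and for these $\ell\ge k_i(U)$. Therefore
$$\sum_{i\in U}\hat f^d_{i,k_i(U)}\ge1.$$
This remains true when each term is truncated at $1$. Hence $x^*$ satisfies (5) and is feasible in **ΔC2**. □

Propositions 1 and 2 prove the main theorem of [1].

THEOREM 1. *For every instance of Problem 1,*
$$\zeta(\mathbf{F2})=\zeta(\mathbf{C2})=\zeta(\mathbf S)=\zeta(\mathbf{\Delta S})=\zeta(\mathbf{\Delta C2})=\zeta(\mathbf{\Delta F2}).$$

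## 6 The Weak Formulations

The weak models correspond to ranges that consist of one node.

PROPOSITION 3. $\zeta(\mathbf{F1})=\zeta(\mathbf{C1})=\zeta(\mathbf{\Delta C1})=\zeta(\mathbf{\Delta F1})$.

*Proof.* Let $\mathcal I$ be **F1** or **ΔF1**, and take $R_{ik}=\{\pi_i(k)\}$. The vector of a route is now the unit flow along its path. If $y$ is feasible in **C1**, Lemma 1 with $u=\hat y$ gives for each $d$ a $d$-flow $\bar r\le\min\{1,\hat y\}$. So $y$ is feasible in **F1** and $\min\{1,\hat y\}$ in **ΔF1**, whence $\zeta(\mathcal I)\le\zeta(\mathbf{C1})$.

Taking differences as in Proposition 2 gives $\zeta(\mathbf{C1})\le\zeta(\mathbf{\Delta C1})$.

Finally, a feasible solution of $\mathcal I$ has cost $\Delta c\cdot x$ for a monotone vector $x$ satisfying (2), and hence (4). Then $\min\{1,x\}$ is feasible in **ΔC1**, so $\zeta(\mathbf{\Delta C1})\le\zeta(\mathcal I)$. □

The relaxation of **F0** minimizes $\sum_ip_i$ subject to $f\le|D|z$, $c_{ik}z_{ik}\le p_i$ and $z\in[0,1]^{V\times N}$, where $f$ is a flow in $G$ that delivers one unit from $s$ to each destination. (Constraint (2) of [1] is printed with the coefficient $c$ on the wrong side; we use the intended form.)

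PROPOSITION 4. *We have $\zeta(\mathbf{F0})\le\zeta(\mathbf{F1})\le\zeta(\mathbf{F2})$, and there is an instance in which both inequalities are strict.*

*Proof.* A feasible solution of **ΔF1** gives one of **F0** with the same cost. Put $f=\sum_df^d$, $z=x$ and $p_i=\sum_\ell\Delta c_{i\ell}x_{i\ell}$, and note that $p_i\ge c_{ik}x_{ik}$ because $x$ is monotone. By Proposition 3, the first inequality follows. The second holds because (3) implies (2).

Let $V=\{s,a,d\}$ and $D=\{d\}$. Let $(s,a)$ and $(s,d)$ have requirements $2$ and $3$, and all other arcs requirement $0$. Sending $3/5$ through $a$ and $2/5$ directly, with $z=f$, shows that $\zeta(\mathbf{F0})\le6/5$.

In **ΔC1** and **ΔC2** the cost is $2x_{s1}+x_{s2}$, where $x_{s1}\ge x_{s2}$, and node $a$ covers the cut $\{s,a\}$ at no cost. The cut $\{s\}$ requires $x_{s1}+x_{s2}\ge1$ in **ΔC1** and $x_{s1}\ge1$ in **ΔC2**. The weak and strong bounds are therefore $3/2$ and $2$. □

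The eleven models thus fall into exactly the three classes found in [1].

*Remark.* Each change of design in Propositions 1–3 takes binary designs to binary designs, so the ten models also have the same integer optimum. It is the optimum of Problem 1. Indeed, a feasible $p$ gives a binary solution of **ΔC2** of no greater cost, with $x_{ik}=1$ exactly when $c_{ik}\le p_i$. Conversely, a binary solution $x$ of **ΔC2** gives powers $p_i=\sum_k\Delta c_{ik}x_{ik}$ of the same cost. By (5), the nodes reachable from $s$ with these powers cannot form a cut, so they include $D$.

## 7 Conclusions

The strong flow and Steiner models have the same bound for two reasons. Each implies the cut inequalities, and each admits, destination by destination, every average of routes. Lemma 1 shows that these two properties leave no room for different bounds.

The lemma also limits further strengthening. Suppose a relaxation minimizes $c\cdot y$ over $y\in[0,1]^{V\times N}$ subject to $y\in K_d$ for each $d\in D$. Suppose also that each $K_d$ is convex, is closed under increasing coordinates, and contains the vectors of all routes to $d$ with the ranges of Section 5. Then every feasible solution of **C2** is feasible in this relaxation, so its bound is at most $\zeta(\mathbf{C2})$.
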